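# Change Point Detection in Hadamard Spaces under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Change point detection in Hadamard spaces has been analyzed, for candidate Fréchet means fixed in advance, under a noise condition that involves only pairs of observations. We ask how much independence is needed once the means are learned from the data. The answer is governed by the topological dimension $D$ of the space. If any $k$ observations are independent and have variance at most $\sigma^2$, the worst-case squared error of the mean of a long segment is asymptotically
$$\sigma^2\,\frac{(D+1-k)_+}{kD}.$$
The same quantity is the critical penalty, per observation, for avoiding false changes. Thus $(D+1)$-wise independence gives consistent segmentation without any entropy or lower curvature condition. Under $D$-wise independence, some changes of fixed size cannot be detected by any method. The upper bound combines a Jung-type inequality with the hypergraph removal lemma, and it is attained in cones over finite projective spaces.

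## 1 INTRODUCTION

Hadamard spaces give a common framework for time series of covariance matrices, distributions and trees. Kostic, Runge and Truong (2025) segment such series with the HOP algorithm, which alternates between choosing a path through a finite set of states and replacing each state by a Fréchet mean. Their consistency theorem concerns a fixed state set. Its noise condition (their Assumption 2) asks only that the distances to two different observations be independent.

In a Hilbert space, pairwise independence also controls the learned states, because the variance of an average depends only on pairs. A Hadamard space has no such identity. Does the second step of HOP need more independence than the first?

For independent data, dimension-free bounds on sample Fréchet means are due to Escande (2024) and Brunel and Serres (2025). Boukhateb et al. (2026) obtain the Euclidean constant. Rico and Schötz (2026) treat dependent data through couplings of the entire sample, so their bound depends on the full joint law. Change point methods for metric data include those of Dubey and Müller (2020), Lin and Müller (2021) and Jiang et al. (2024). To our knowledge, none of this work determines what independence of a fixed order guarantees.

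We determine it for every order $k\ge2$ and every dimension $D\le\infty$.

1. A deterministic state set of bounded size fits the data as well as any learned state, up to an explicit optimal factor.
2. This bounds the error of segment means and gives the penalty needed for consistency. The error vanishes when $k\ge D+1$.
3. Both constants are exact. Already in dimension two, a pairwise independent series with no change can be indistinguishable from an independent series with a change.

Section 2 describes the model. Sections 3, 4 and 5 present these three results, and the appendices contain the proofs.

## 2 DETECTING CHANGE POINTS WITH DEPENDENT DATA

### 2.1 Background on Hadamard Spaces

Throughout, $(\mathcal H,d)$ is a separable Hadamard space and $B(c,r)$ is a closed ball. We use the following standard facts (Bridson and Haefliger, 1999; Sturm, 2003). Every geodesic $(x_s)_{0\le s\le1}$ satisfies
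$$d^2(x_s,y)\le(1-s)d^2(x_0,y)+s\,d^2(x_1,y)-s(1-s)d^2(x_0,x_1).\tag{1}$$
The Fréchet mean $\mathbb EY$ satisfies the variance inequality
$$\mathbb E\,d^2(Y,\theta)\ge\mathbb E\,d^2(Y,\mathbb EY)+d^2(\theta,\mathbb EY).\tag{2}$$
A finite set $S$ has a smallest enclosing ball, with center $o(S)$ and radius $r(S)$, and (1) similarly gives
$$\max_{y\in S}d^2(\theta,y)\ge r(S)^2+d^2(\theta,o(S)).\tag{3}$$
Projection onto a closed convex set decreases the distances to its points. Such a set therefore contains the means and enclosing centers of its points.

**Definition 1.** *The dimension of $\mathcal H$ is the supremum of the covering dimensions of its compact subsets.*

A metric tree has dimension one, however much it branches. In dimension $D<\infty$, **Helly's theorem** holds: finitely many convex sets have a common point if every subfamily of at most $D+1$ sets does (Kleiner, 1999; Ivanov, 2014, Theorem 1.1).

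### 2.2 Model and Problem Statement

We observe $Y_1,\dots,Y_T$. The signal $\theta_t^\star=\mathbb EY_t$ equals $c_j^\star$ for $t_j^\star<t\le t_{j+1}^\star$, where $0=t_0^\star<\dots<t_{K^\star+1}^\star=T$. We study the estimator with freely learned states,
$$\hat{\boldsymbol\theta}\in\arg\min_{\boldsymbol\theta\in\mathcal H^T}\ \sum_{t=1}^Td^2(Y_t,\theta_t)+\beta\sum_{t=2}^T\mathbf 1_{\{\theta_{t-1}\ne\theta_t\}},\tag{4}$$
whose change points are $\hat t_1,\dots,\hat t_{\hat K}$. HOP decreases this criterion by alternating minimization over $V$ states and a path through them. As in Kostic et al., we take $\beta=\lambda T$.

For an interval $I$, let $m_I$ be the sample Fréchet mean and put $\mathrm{COST}(I)=\sum_{t\in I}d^2(Y_t,m_I)$.

### 2.3 Dependence Issue

A series is *$k$-wise independent* if any $k$ of its terms are independent. We only need this approximately and on average.

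**Definition 2.** *For $2\le k\le T$, with $\mathrm{TV}$ the total variation distance, set*
$$\omega_k=\frac1T+\binom Tk^{-1}\sum_{|S|=k}\mathrm{TV}\Big(\mathrm{law}\big((Y_t)_{t\in S}\big),\ \bigotimes_{t\in S}\mathrm{law}(Y_t)\Big).$$

Exact $k$-wise independence gives $\omega_k=1/T$, and always $\omega_2\le\omega_k$. Transforming each observation separately, possibly with independent extra randomness, cannot increase $\omega_k$. Restricting to at least $\delta T\ge k$ indices multiplies it by at most $(e/\delta)^k$.

On a Hadamard manifold, pairs suffice. If the observations in $I$ have mean $m$, the distance $d(m_I,m)$ is at most the norm of the average of the centered vectors $\log_mY_t$. The difficulty arises when tangent cones are not linear. It is measured by
$$\rho^2=\frac{(D+1-k)_+}{kD},\qquad\alpha=1-\rho^2,\tag{5}$$
with $\rho^2=1/k$ when $D=\infty$.

## 3 FINITE STATE SETS

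### 3.1 Domination of Learned States

**Theorem 1.** *For $k\ge2$ and $\varepsilon\in(0,1)$ there are $V$ and $\omega_0>0$, depending only on $k$ and $\varepsilon$, with the following property. Let $\mathcal H$ have dimension at most $D$, and let $Y_1,\dots,Y_T$ take values in $B(c_0,1)$ with $\omega_k\le\omega_0$. Then there is a deterministic set $\mathcal C\subset B(c_0,1)$ of at most $V$ states such that, with probability at least $1-\varepsilon$, every $\theta\in\mathcal H$ admits a $c\in\mathcal C$ satisfying*
$$\alpha\,d^2(Y_t,c)\le d^2(Y_t,\theta)+\varepsilon\tag{6}$$
*for all but at most $\varepsilon T$ indices $t$.*

The set $\mathcal C$ depends on the law of the data but not on their values, whereas $\theta$ may be chosen after seeing them. The theorem reduces learned states to $V$ scalar sequences, which pairwise independence controls.

### 3.2 Link to Uniform Convergence

Theorem 1 is necessarily one-sided. Join each of $n$ vertices $y$ to a vertex $u_S$ for every subset $S\ni y$, by edges of length $2\pi/3$. This graph has no cycle shorter than $2\pi$, so its Euclidean cone is a two-dimensional Hadamard space. On the unit sphere of the cone, $d^2(y,u_S)$ equals $3$ if $y\in S$ and $4$ otherwise.

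Squared distances therefore shatter arbitrarily large sets with a fixed margin. In particular, dimension gives no uniform convergence of empirical costs, even for independent data.

## 4 STATISTICAL ANALYSIS

The space and the law may vary with $T$, while $k$, $D$, $K^\star$ and the constants below stay fixed.

**Assumption 1.** *(model structure) Every true segment has length at least $\delta_{\min}T$, and $d^2(c_j^\star,c_{j+1}^\star)\ge\Delta_{\min}$, where $\delta_{\min},\Delta_{\min}>0$.*

**Assumption 2.** *(noise structure) For all $t$, $\mathbb E\,d^2(Y_t,\theta_t^\star)\le\sigma^2$ and $\mathbb E\,d^4(Y_t,\theta_t^\star)\le\mu$.*

**Assumption 3.** *(dependence structure) The dimension is at most $D$, and $\omega_k\to0$.*

Assumption 3 concerns the observations themselves, and not only their distances to given points. We write $b=\rho\sigma$.

### 4.1 Segment Means and Costs

**Theorem 2.** *Under Assumptions 1–3, for every $\varepsilon>0$, the following holds with probability tending to one. Every interval $I$ contained in a true segment, with level $c^\star$, satisfies*
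$$|I|\,d^2(m_I,c^\star)\le\sum_{t\in I}d^2(Y_t,c^\star)-\mathrm{COST}(I)\le b^2|I|+\varepsilon T.\tag{7}$$

### 4.2 Change Point Consistency

Let $\Gamma=(\sqrt{\Delta_{\min}}-2b)_+$, and let $H$ denote the Hausdorff distance.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and that $\beta=\lambda T$ with $\lambda>b^2$. If $K^\star\ge1$, suppose also that $K^\star\lambda+b^2<\delta_{\min}\Gamma^2/4$. Then $\mathbb P(\hat K=K^\star)\to1$. If $K^\star\ge1$, then for every $x>2b^2/\Gamma^2$,*
$$\mathbb P\big(H(\{t_j^\star\},\{\hat t_j\})\ge xT\big)\to0.$$

When $k\ge D+1$ we have $b=0$. The number and relative positions of the changes are then recovered whenever $\lambda>0$ and $K^\star\lambda<\delta_{\min}\Delta_{\min}/4$. Thus pairwise independence suffices on all metric trees.

The proof uses only that $\hat{\boldsymbol\theta}$ has penalized cost at most that of $\boldsymbol\theta^\star$. It therefore covers global minimizers of the HOP objective with $V\ge K^\star+1$, though not arbitrary local minimizers.

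## 5 WORST-CASE EXAMPLE

**Theorem 4.** *Let $2\le k\le D<\infty$, let $T\ge2k$ be even, and let $\varepsilon>0$. There are a Hadamard space of dimension $D$, a point $o$, and $k$-wise independent $Y_1,\dots,Y_T\in B(o,1)$, all with Fréchet mean $o$, such that:*

*(a) With probability at least $1-\varepsilon$, the sample mean of each half of the series is at distance exactly $\rho$ from $o$.*

*(b) On the same event, for every $\lambda<\rho^2$, every minimizer of (4) has a change. So does every HOP iterate started from a state set containing the two half means.*

*(c) The law of the series is within total variation $\varepsilon$ of a mixture of alternatives. Under each alternative, the observations are mutually independent and lie within distance one of their Fréchet mean, which jumps by $2\rho$ at $T/2$.*

**Data.** For $k=D=2$, each half consists of points on a hidden random line of a large finite projective plane. Two points look independent, because two points always lie on a line. In the cone over the incidence graph, however, they all pull the sample mean toward the hidden line.

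**Discussion.** After rescaling, parts (a) and (b) show that $b^2$ cannot be reduced in Theorem 2, nor can the threshold $\lambda>b^2$ in Theorem 3. Hence $\alpha$ is also optimal in Theorem 1. Letting $D$ grow gives the same conclusions for $D=\infty$.

By (c), any test for a central jump of size $2b$ has worst-case error probabilities summing to at least $1-\varepsilon$. Conversely, Theorem 2 shows that comparing the two half means detects central jumps of any fixed size above $4b$. Arbitrarily small fixed jumps are therefore detectable across all spaces of dimension $D$ **if and only if $k\ge D+1$**.

These examples satisfy the noise assumption of Kostic et al. Their branching grows with $T$, but gluing them at $o$ places them all in one separable space of dimension $D$.

## 6 CONCLUSION

Learning states in a Hadamard space can require more independence than selecting among fixed states. The required order is the dimension plus one, and (5) gives the exact worst-case error at every lower order. Two quantitative questions remain open. The removal lemma gives no practical convergence rate, and we locate the detection threshold for general tests only between $2b$ and $4b$.

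## A Proof of Theorem 1

In this appendix, $\mathcal H$ has dimension at most $D$.

### A.1 Radii of Small Subsets

The Euclidean form of the next inequality is due to Henk (1992) and Brandenberg and König (2013). The case $k=2$ follows from Lang and Schroeder (1997) and Helly's theorem. The use of variance-maximizing weights follows Pass (2020).

**Lemma 1.** *If every subset of at most $k$ points of a finite set $S$ has radius at most $\sqrt\alpha\,r$, then $r(S)\le r$.*

*Proof.* Consider $y_1,\dots,y_{j+1}$ with $j\ge2$. Choose probability weights $w_i$ maximizing $\min_x\sum_iw_id^2(x,y_i)$. Let $v$ be the maximum and $m$ the corresponding mean. Mix these weights with mass $s$ at $y_i$. Maximality, (2) and (1) give
$$v\ge(1-s)v+s(1-s)d^2(m,y_i).$$
Letting $s\to0$ shows that $d^2(m,y_i)\le v$. So the $j+1$ points have squared radius at most $v$.

Relabel so that $w=w_{j+1}\le1/(j+1)$. Let $o'$ and $r'$ be the center and radius of the first $j$ points, and put $\ell=d(m,o')$. Evaluating the weighted cost along the geodesic from $m$ to $o'$ gives
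$$v\le(1-w)\big[(1-s)v+sr'^2-s(1-s)\ell^2\big]+w(\sqrt v+s\ell)^2.$$
Equality holds at $s=0$, so the derivative there is nonnegative. Since $w/(1-w)\le1/j$,
$$r'^2\ge v+\ell^2-2\ell\sqrt v/j\ge(1-j^{-2})v.$$

Let $r_j$ be the largest radius of at most $j$ points of $S$. We have shown that $r_j^2\ge(1-j^{-2})r_{j+1}^2$. Multiplying these inequalities yields
$$r_k^2\ge\frac{(k-1)(n+1)}{kn}\,r_{n+1}^2\qquad(n\ge k).$$
For $D<\infty$, Helly's theorem applied to balls gives $r(S)=r_{D+1}$. If $k\le D$, take $n=D$, for which the factor is $\alpha$. If $k>D$, the claim is immediate. For $D=\infty$, let $n\to\infty$. □

### A.2 Capturing Random Clusters by Fixed Balls

We use the **hypergraph removal lemma** (Gowers, 2007; Nagle et al., 2006; Rödl and Skokan, 2006). An $M$-clique of a $k$-uniform hypergraph is a set of $M$ vertices all of whose $k$-subsets are edges. For $M\ge k$ and $\zeta>0$ there is $\eta\in(0,1)$ with the following property. If a $k$-uniform hypergraph on $v$ vertices has at most $\eta v^M$ such cliques, they can all be destroyed by deleting at most $\zeta v^k$ edges.

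**Lemma 2.** *For $\varepsilon,\delta,p\in(0,1)$ there are $L>1$ and $\omega_0>0$, depending only on these numbers and $k$, such that the following holds. Let $r\in[0,1]$, and let $Z_1,\dots,Z_T$ take finitely many values in $\mathcal H$, with $\omega_k\le\omega_0$. There is a deterministic set $Q$ with $|Q|\le L$ such that, with probability at least $1-p$, every index set $J$ with*
$$|J|\ge\delta T,\qquad r(\{Z_t:t\in J\})\le\sqrt\alpha\,r$$
*has at least $T/L$ of its observations in one ball $B(q,r+\varepsilon)$ with $q\in Q$.*

*Proof.* Fix an integer $M\ge\max(k,1+\varepsilon^{-2})$. Choose $\zeta,\omega_0>0$ with
$$2^k\zeta+\omega_0\le p\Big(\frac\delta{2M}\Big)^k,\qquad\omega_0\le\frac\delta{2M}.$$
Take $\eta$ from the removal lemma, and set $\gamma=\eta/M$ and $L=2/(\gamma\delta)$.

*Vertices.* Let $n$ bound the number of values of each $Z_t$. For each $t$ and each value $z$, create $\lceil n\,\mathbb P(Z_t=z)\rceil$ vertices with time $t$ and position $z$. There are $v\le2nT$ vertices. Given the data, independently choose each $X_t$ uniformly among the vertices with time $t$ and position $Z_t$. Then $\mathbb P(X_t=x)\le1/n$ for every vertex $x$.

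*Centers.* As long as some ball of radius $r+\varepsilon$ contains more than $\gamma v$ unmarked vertices, put its center in $Q$ and mark those vertices. This deterministic procedure gives $|Q|\le1/\gamma$. Declare $k$ unmarked vertices to be an edge when their positions have radius at most $\sqrt\alpha\,r$.

*Counting cliques.* Let $(x_1,\dots,x_M)$ be an ordered clique, and let $o_i$ and $R_i$ be the center and radius of its first $i$ positions. Lemma 1 gives $R_M\le r\le1$. By (3),
$$d^2(o_i,o_{i+1})\le R_{i+1}^2-R_i^2.$$
Hence $d(o_i,o_{i+1})\le\varepsilon$ for some $i<M$, and the position of $x_{i+1}$ lies in $B(o_i,r+\varepsilon)$. Given $i$ and $x_1,\dots,x_i$, this leaves at most $\gamma v$ choices for $x_{i+1}$. There are therefore at most $M\gamma v^M=\eta v^M$ cliques. The removal lemma provides a deterministic set $\mathcal R$ of at most $\zeta v^k$ edges whose deletion destroys them all.

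*Returning to the sample.* Let $N$ count the $k$-sets $S$ of times with $\{X_t:t\in S\}\in\mathcal R$. By Definition 2,
$$\mathbb EN\le|\mathcal R|n^{-k}+\binom Tk\omega_0\le(2^k\zeta+\omega_0)T^k.$$
By Markov's inequality, $N<(\delta T/(2M))^k$ with probability at least $1-p$.

On this event, take $J$ as in the statement, and let $h$ count the $t\in J$ with $X_t$ unmarked. Suppose that $h\ge\delta T/2$, so that $h\ge M$. Any $M$ of these vertices form a clique and thus contain an edge of $\mathcal R$. Double counting gives
$$N\ge\binom hM\Big/\binom{h-k}{M-k}=\binom hk\Big/\binom Mk\ge(h/M)^k,$$
a contradiction. So more than $\delta T/2$ indices of $J$ have marked vertices, and one recorded ball contains at least $\gamma\delta T/2=T/L$ of them. □

The next lemma is an approximate analogue, for a random sample, of the weak nets of Alon et al. (1992). The radius increments used here and above go back to core-set arguments (Bădoiu et al., 2002).

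**Lemma 3.** *For $\varepsilon,\delta,p\in(0,1)$ there are $L$ and $\omega_0>0$, depending only on these numbers and $k$, such that the following holds. Let $Z_1,\dots,Z_T$ take finitely many values in $B(c,\tau)$, with $\omega_k\le\omega_0$. There is a deterministic set $Q$ with $|Q|\le L$ such that, with probability at least $1-p$, every closed convex set containing at least $\delta T$ observations is within distance $\tau(\rho+\varepsilon)$ of some $q\in Q$.*

*Proof.* Rescale so that $\tau=1$. Take an integer $n\ge4/\varepsilon^2$, and put $R_i=1-i/n$, $Q_0=\{c\}$ and $\delta_0=\delta$. For $i=0,\dots,n-2$, apply Lemma 2 with parameters $(1/n,\delta_i,p/n)$ and $r=R_{i+2}$. Call the resulting set $Q_{i+1}$ and constant $L_i$, and put $\delta_{i+1}=1/L_i$. Let $Q=\bigcup_iQ_i$, and work on the event where all these applications succeed.

Let $K$ be a convex set as in the statement. Say that level $i$ is reached if $K\cap B(q,R_i)$ contains at least $\delta_iT$ observations for some $q\in Q_i$. Level $0$ is reached. If level $n-1$ is reached, then $d(q,K)\le1/n\le\varepsilon$.

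Otherwise some level $i$ is reached, with center $q$ and observations $S$, while level $i+1$ is not. Lemma 2 forces $r(S)>\sqrt\alpha\,R_{i+2}$. Since $o(S)\in K$, inequality (3) gives
$$d^2(q,K)\le R_i^2-\alpha R_{i+2}^2\le\rho^2+4/n\le(\rho+\varepsilon)^2.\qquad\square$$

### A.3 Building the State Set

By projection, we may replace $\mathcal H$ by $B(c_0,1)$, whose diameter is at most $2$. We may also assume that the observations take finitely many values. Indeed, separability gives a measurable finite-valued map that moves every $Y_t$ by at most $\varepsilon$, with probability at least $1-\varepsilon$. This changes squared distances by at most $4\varepsilon$, so it only replaces $\varepsilon$ by $9\varepsilon$ in the conclusion.

*One step.* Set $\tau=\varepsilon/4$ and fix a deterministic point $c$. Let $Z_t$ be the point at distance $\min(\tau,d(c,Y_t))$ from $c$ on the geodesic to $Y_t$. Lemma 3 with parameters $(\varepsilon/32,\varepsilon,p)$ gives a set $Q(c)$ and an event of probability at least $1-p$.

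On that event, suppose that (6) fails for $(c,\theta)$ at more than $\varepsilon T$ indices. Then $r=d(c,\theta)>0$. At a failing index, $a=d(c,Y_t)>\sqrt\varepsilon\ge\tau$. Apply (1) with $s=\tau/a\ge\tau/2$:
$$\begin{aligned}d^2(Z_t,\theta)&\le(1-s)r^2+s(\alpha a^2-\varepsilon)-s(1-s)a^2\\&=r^2-s(r^2+\rho^2a^2)-s\varepsilon+\tau^2\\&\le r^2-2\rho\tau r-\tau\varepsilon/4.\end{aligned}$$
Since $\sqrt{r^2-x}\le r-x/(2r)$ and $r\le2$, all these $Z_t$ lie in the convex set $B\big(\theta,\,r-\tau(\rho+\varepsilon/16)\big)$. By Lemma 3, some $q\in Q(c)$ satisfies
$$d(q,\theta)\le r-\tau\varepsilon/32=d(c,\theta)-\varepsilon^2/128.\tag{8}$$

*Iteration.* Fix an integer $n>128/\varepsilon^2$. Put $\mathcal C_0=\{c_0\}$ and $V_0=1$. Given $\mathcal C_i$ with $|\mathcal C_i|\le V_i$ and $i<n$, construct $Q(c)$ for each $c\in\mathcal C_i$, using $p=\varepsilon/(nV_i)$. Their union $\mathcal C_{i+1}$ has size at most some $V_{i+1}$ depending only on $k$ and $\varepsilon$. Let $\omega_0$ be the smallest threshold required in these applications.

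All the events hold together with probability at least $1-\varepsilon$. Given any $\theta$, start from $c_0$ and apply (8) as long as (6) fails at more than $\varepsilon T$ indices. Since $d(c_0,\theta)\le1$, this stops in fewer than $n$ steps. The set $\mathcal C=\bigcup_i\mathcal C_i$ proves the theorem. □

## B Proofs of Section 4

### B.1 Proof of Theorem 2

**Lemma 4.** *Let $W_t=f_t(Y_t)\in[0,A]$, with $A$ fixed. If $\omega_2\to0$, then*
$$\frac1T\max_I\Big|\sum_{t\in I}(W_t-\mathbb EW_t)\Big|\to0$$
*in probability, uniformly over deterministic $f_t$, where $I$ ranges over intervals.*

*Proof.* The covariance of two distinct terms is at most $A^2$ times the corresponding total variation distance. So every partial sum has variance at most $A^2T^2\omega_2$. For fixed $n$, apply Chebyshev's inequality at the times $\lfloor iT/n\rfloor$. Between consecutive such times, the centered partial sums move by at most $A(T/n+1)$. Let $T\to\infty$ and then $n\to\infty$. □

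The first inequality in (7) is (2) for the empirical distribution. For the second, it suffices to treat one true segment, on which $\omega_k\to0$ still holds. We therefore assume that all observations have mean $c^\star$, and write $\sigma_t^2=\mathbb E\,d^2(Y_t,c^\star)$.

Fix $R\ge1$ and $\eta\in(0,1)$, and let $\chi_t=\mathbf 1_{\{d(Y_t,c^\star)\le R\}}$. Replace $Y_t$ by $c^\star$ when $\chi_t=0$, and apply Theorem 1 at scale $R$ with accuracy $\eta$. We obtain a deterministic $\mathcal C\subset B(c^\star,R)$ of bounded size. With probability at least $1-\eta$, every $I$ admits a $c\in\mathcal C$ such that
$$\mathrm{COST}(I)\ge\sum_{t\in I}\chi_td^2(Y_t,m_I)\ge\alpha\sum_{t\in I}\chi_td^2(Y_t,c)-5\eta R^2T.$$
When $\chi_t=0$ we have $d(Y_t,c)\le2d(Y_t,c^\star)$. Hence each fixed $c\in\mathcal C$ satisfies
$$\mathbb E[\chi_td^2(Y_t,c)]\ge\mathbb E\,d^2(Y_t,c)-4\mu/R^2\ge\sigma_t^2-4\mu/R^2.$$
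Markov's inequality also gives $\sum_t(1-\chi_t)d^2(Y_t,c^\star)\le T/R$ with probability at least $1-\mu/R$.

Apply Lemma 4 to $\chi_td^2(Y_t,c)$ for each $c\in\mathcal C\cup\{c^\star\}$. With probability at least $1-\eta-\mu/R-o(1)$, all intervals satisfy
$$\sum_{t\in I}d^2(Y_t,c^\star)-\mathrm{COST}(I)\le\rho^2\sum_{t\in I}\sigma_t^2+\Big(5\eta R^2+2\eta+\frac{4\mu}{R^2}+\frac1R\Big)T.$$
Taking $R$ large and then $\eta$ small proves (7). □

### B.2 Proof of Theorem 3

Work on the event (7), with $\varepsilon$ small. Let $\mathcal J$ be any partition into intervals on which both $\hat{\boldsymbol\theta}$ and $\boldsymbol\theta^\star$ are constant. Comparing their penalized costs and using (2) and (7) gives
$$\frac1T\sum_{I\in\mathcal J}|I|\,d^2(\hat\theta_I,m_I)+\lambda(\hat K-K^\star)\le b^2+\varepsilon|\mathcal J|.\tag{9}$$

**Case $\hat K>K^\star$.** The common refinement has at most $\hat K+K^\star+1$ intervals. Thus
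$$(\lambda-\varepsilon)(\hat K-K^\star)\le b^2+(2K^\star+1)\varepsilon.$$
Since $\lambda>b^2$, this case is impossible for small $\varepsilon$. This also settles $K^\star=0$.

**Case $\hat K\le K^\star$.** Fix $0<x<\delta_{\min}/2$. Suppose that a true change has no estimated change at distance less than $xT$. The estimator is then constant on the union of the two adjacent intervals $I_-,I_+$ of length $\lceil xT\rceil$ on either side of it. By (7), their sample means are within $\sqrt{b^2+\varepsilon/x}$ of the respective true levels.

Include $I_-$ and $I_+$ in a partition $\mathcal J$ with at most $2K^\star+3$ intervals. Using $d^2(\theta,m)+d^2(\theta,m')\ge d^2(m,m')/2$ in (9) yields
$$\frac x2\Big(\sqrt{\Delta_{\min}}-2\sqrt{b^2+\varepsilon/x}\Big)_+^2\le\lambda(K^\star-\hat K)+b^2+(2K^\star+3)\varepsilon.\tag{10}$$
Choose $x_0<\delta_{\min}/2$ with $x_0\Gamma^2/2>K^\star\lambda+b^2$. For small $\varepsilon$, (10) fails at $x=x_0$. Every true change therefore has an estimated change within distance $x_0T$. These are distinct, so $\hat K=K^\star$.

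**Localization.** Given $x\in(2b^2/\Gamma^2,x_0]$, inequality (10) with $\hat K=K^\star$ again fails for small $\varepsilon$. The same argument matches true and estimated changes bijectively at distances less than $xT$. Larger values of $x$ follow. □

## C Proof of Theorem 4

We combine the linear construction of $k$-wise independent variables (Joffe, 1974) with a cone over a spherical building. Izeki and Nayatani (2005) used such cones to exhibit non-Hilbertian behavior of barycenters.

**Space.** Put $N=D+1$, and let $\mathbb F$ be a field with $q$ elements. A basis $e_1,\dots,e_N$ of $\mathbb F^N$ and a vector $x\in\mathbb R^N$ with $\sum_ix_i=0$ define a filtration
$$u\mapsto\mathrm{span}\{e_i:x_i\ge u\}.$$
Let $\mathcal B$ be the set of these filtrations. Each basis gives a copy of $\mathbb R^D$, called an apartment.

The space $\mathcal B$ is the Euclidean cone over the spherical building of $\mathbb F^N$. It is a Hadamard space in which the apartments are isometrically embedded and on which $GL_N(\mathbb F)$ acts isometrically (Bridson and Haefliger, 1999, II.10A.4 and II.3.14). As a finite union of apartments, it has dimension $D$. The origin $o$ is the only point fixed by the group, since no proper nonzero subspace is invariant.

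For a subspace $W$ of dimension $j\ge1$, take a basis whose first $j$ vectors span $W$. Define $s_W\in\mathcal B$ by the coordinates
$$x_i=\sqrt{\frac N{N-1}}\Big(\frac{\mathbf 1_{\{i\le j\}}}j-\frac1N\Big),$$
and put $s_{\{0\}}=o$. For a line $\ell$ in a $k$-dimensional subspace $W$, computing in one apartment gives
$$d(o,s_\ell)=1,\qquad d^2(o,s_W)=\frac{N-k}{k(N-1)}=\rho^2,\qquad d^2(s_\ell,s_W)=\alpha.\tag{11}$$
If $k$ lines span $W$, their points lie in one apartment and have Euclidean average $s_W$. Apartments are closed and convex, so $s_W$ is their Fréchet mean.

Let $\mathcal H$ consist of two copies of $\mathcal B$ glued at $o$. This is again a Hadamard space of dimension $D$.

**Data.** Choose $(a_1,\dots,a_T)$ uniformly among the tuples in $\mathbb F^k$ in which any $k$ vectors are linearly independent. Such tuples exist for large $q$. Independently choose two independent uniform linear maps $G_1,G_2:\mathbb F^k\to\mathbb F^N$. For $t$ in half $h\in\{1,2\}$, set
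$$Y_t=s_{\mathrm{span}(G_ha_t)}\quad\text{in copy }h.$$
Given the $a_t$, any $k$ of the vectors $G_ha_t$ are independent and uniform. So the $Y_t$ are $k$-wise independent. Each has a $GL_N(\mathbb F)$-invariant law in its copy, and hence has Fréchet mean $o$.

**Part (a).** As $q\to\infty$, both maps are injective with probability tending to one. On this event let $W_h$ be the image of $G_h$. Any $k$ observations in half $h$ have mean $s_{W_h}$. The cost function of the half is a positive multiple of the sum of the cost functions of its $k$-subsets, so it too is minimized at $s_{W_h}$. Now apply (11).

**Part (b).** On the same event, the signal with levels $s_{W_1},s_{W_2}$ has penalized cost $(\alpha+\lambda)T<T$. A point at distance $r$ from $o$ is at distance at least $|1-r|$ from the observations in its own copy, and at distance $1+r$ from the others. Every constant signal therefore costs at least $T(1+r^2)\ge T$, and cannot minimize (4). The first path update of HOP reaches a cost below $T$, and later updates never increase it.

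**Part (c).** Modify the construction by taking the $G_h$ uniform among injective maps and the $a_t$ independent and uniform on $\mathbb F^k\setminus\{0\}$. For fixed $T$, this changes the joint law by $o(1)$ in total variation as $q\to\infty$.

Given $G_1,G_2$, the observations are now mutually independent, and those in half $h$ are uniform over the points $s_\ell$ with $\ell\subset W_h$. This distribution is the average, over all bases of $W_h$, of the uniform distribution on the $k$ lines of the basis. Its Fréchet mean is therefore $s_{W_h}$. By (11), each observation is at distance $\sqrt\alpha\le1$ from its mean. The two means lie in different copies, so they are at distance $2\rho$. Taking $q$ large completes the proof. □
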